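# The Price of an Unknown Accuracy Schedule in Robust Ordering with Predictions

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the robust ordering model of Chen, Chen and Zhou (2025), a buyer receives nested prediction intervals for a future demand and is told in advance how wide each interval can be. We determine how far the optimal guarantees survive when this accuracy schedule is unknown. With a constant ordering cost, one policy is optimal for all schedules. With rising costs, the worst-case loss in competitive ratio is a factor of exactly $2$, and the loss in regret is a constant between $88/43$ and $e$. With fluctuating costs, the two metrics separate. The competitive ratio loses a factor of at most $3$. Regret loses a worst-case factor of $\Theta(\min\{r,\log P\})$ when prices are integers up to $P$ and the costs form $r$ nondecreasing runs. This lower bound holds even if every width bound is known to within a factor $1+\epsilon$.

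## 1. Introduction

Forecasts sharpen as a deadline approaches, while the opportunities to act on them run out. Feng et al. (2025) model this tension with prediction intervals chosen by an adversary. Chen, Chen and Zhou (2025), hereafter CCZ, solve a broad class of such problems through minimax-MDPs. They obtain optimal policies for ordering at a constant cost (their Application I), two-sector resource allocation (Application II), and ordering under rising costs (Application III). Both papers compute their policies from a known *accuracy schedule*, which bounds the width of each day's interval.

In this paper, we ask whether these results can be improved by removing that assumption. Today's width can be read off the forecast, but next week's width is a claim about a system that may be a black box. A pessimistic schedule is always available, but its guarantee does not improve when the forecasts turn out well. We therefore seek one policy that competes, on every schedule, with the best policy designed for that schedule. The factor it must lose is the *price of adaptivity*.

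### 1.1. Our Contributions

**Constant costs.** In Section 5, we observe that the schedule can be dropped from Applications I and II at no loss.

**Rising costs.** In Section 6, we show that this improvement is impossible for Application III. A simple policy retains half of the optimal competitive ratio on every schedule, and a two-day example shows that no larger fraction is possible. For regret, the worst-case price is exactly $2$ when capacities are ample. Capacity limits make it strictly larger, but never larger than $e$.

**Fluctuating costs.** Our main result, in Section 7, is that the price for regret is unbounded once costs may fall as well as rise. We construct nearly identical schedules, each of which permits regret at most $1$, such that every policy has logarithmically large regret on one of them. Two policies show that the construction is optimal up to a constant factor, jointly in the number of runs and the price range.

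**A switching lemma.** The general regret bounds rest on a structural fact proved in Section 4. Although orders are irrevocable and capacities expire, one can change policies in mid-horizon and pay only the sum of their regret guarantees.

**Table 1.** Worst-case price of adaptivity.

| Ordering costs | Competitive ratio | Regret |
|---|---|---|
| Constant | $1$ | $1$ |
| Rising, ample capacities | $2$ | $2$ |
| Rising | $2$ | in $[88/43,\ e]$ |
| $r$ runs, integer prices up to $P$ | at most $3$ | $\Theta(\min\{r,\log P\})$ |

## 2. Related Works

**Refining predictions.** CCZ and Feng et al. (2025) are the closest works. To our knowledge, the price of an unknown schedule in their models has not been bounded before. Our Theorem 2 is a short consequence of the future-imposed inventory bounds of CCZ. The policy behind Theorem 1 extends the warm-up algorithm of Feng et al., which hires as early as an overstaffing target permits.

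**Adaptation to unknown accuracy.** The loss from not knowing a regularity parameter is a classical subject in statistics (Lepskii 1991). We take the term "price of adaptivity" from Carmon and Hinder (2024). An et al. (2023, 2024) and Kurtz and Van Parys (2026) study predictions whose error is unknown. In our setting the current error bound is visible, and the unknown is how fast it will fall.

**Online algorithms and inventory control.** We use several established ideas. Charging a decision for the costs it makes unavoidable follows Levi et al. (2008). Randomly shifted geometric guesses come from online bidding (Chrobak et al. 2008), and lazy projection onto a corridor appears in Lin et al. (2013). Theorem 3 uses the standard analysis of greedy vertex-weighted matching (see Aggarwal et al. 2011). The lower bound in Theorem 4 is a threat argument in the style of El-Yaniv et al. (2001).

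Halving adversaries are also standard (Littlestone 1988, Azar et al. 1995). Our difficulty is that the benchmark is itself an online policy, which a halving adversary would normally defeat too. The construction must make the widths alone protect it.

## 3. Problem Formulation

**Definition 1.** A *market* consists of a horizon $T$, an initial interval $\mathcal P_0=[\ell_0,u_0]\subset\mathbb R_{\ge0}$, a unit revenue $p$, ordering costs $c_t\in(0,p)$, and capacities $V_t>0$. It has *$r$ runs* if the days can be split into $r$ consecutive blocks with nondecreasing costs in each block. Costs are *rising* if there is one run. Capacities are *ample* if $V_t\ge u_0$ for all $t$.

**Timeline.** A *scenario* consists of intervals $\mathcal P_t=[\ell_t,u_t]$ with $\mathcal P_0\supseteq\mathcal P_1\supseteq\dots\supseteq\mathcal P_T$, and a demand $d\in\mathcal P_T$.

- On day $0$, the market is revealed.
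- On day $t\in[T]$, the policy sees $\mathcal P_t$ and orders $a_t\in[0,V_t]$. It may use the whole history. We write $x_t=\sum_{s\le t}a_s$ for the inventory and $M_t=\sum_{s\le t}c_sa_s$ for the money spent.
- On day $T+1$, the demand is revealed. The profit is $pd-\mathrm{cost}$, where $\mathrm{cost}=M_T+p(d-x_T)^+$.

**Competitiveness metrics.** Let $C(d)$ be the least possible cost in hindsight, and let $\mathrm{OPT}(d)=pd-C(d)$. The *regret* is $\mathrm{cost}-C(d)$. The *competitive ratio* is the profit divided by $\mathrm{OPT}(d)$; for this metric we assume $\ell_0>0$.

A scenario *obeys* a schedule $\Delta\in\mathbb R_{\ge0}^T$ if $u_t-\ell_t\le\Delta_t$ for all $t$. Let $\Gamma^*(\Delta)$ and $\Phi^*(\Delta)\in[0,1]$ be the best regret and competitive ratio that a policy can guarantee over these scenarios. Both are attained, because policies form a compact product of intervals and each scenario's cost is continuous in the policy. We call an optimal policy for $\Delta$ *informed*.

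**Definition 2.** The *price of adaptivity* $\rho_{\rm reg}$ of a market is the infimum of all $\rho\ge1$ for which a single policy has regret at most $\rho\,\Gamma^*(\Delta)$, for every $\Delta$ and every scenario obeying it. The price $\rho_{\rm cr}$ is defined in the same way, by requiring competitive ratio at least $\Phi^*(\Delta)/\rho$.

Cost is convex in the orders, so a randomized policy can be replaced by its expected orders. Our lower bounds therefore cover randomized policies as well. The question we study is:

> *How large can the price of adaptivity be, and which features of the market determine it?*

## 4. Committed Regret and Policy Switching

### 4.1. Additional Notations

For $y\in\mathbb R$, define
$$B_T(y)=py^+,\qquad B_{t-1}(y)=\min_{0\le a\le V_t}\{c_ta+B_t(y-a)\}.$$
Each $B_t$ is convex, and $B_0=C$. The *committed regret* is
$$R_t(d)=M_t+B_t(d-x_t)-C(d),\qquad \bar R_t=\max_{d\in\mathcal P_t}R_t(d).$$
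Thus $R_t(d)$ is the regret of the best completion of the first $t$ orders for demand $d$. It starts at $0$, is nondecreasing in $t$, and equals the regret at $t=T$. Primes and stars denote the same quantities for other order sequences.

**Observation 1 (Early revelation).** *If $\mathcal P_1,\dots,\mathcal P_t$ obey $\Delta$ and $d\in\mathcal P_t$, then the scenario continuing with $\mathcal P_{t+1}=\dots=\mathcal P_T=\{d\}$ obeys $\Delta$. Hence an informed policy always has $\bar R_t\le\Gamma^*(\Delta)$.*

Call an order sequence *$\Gamma$-safe through day $t$* if $\bar R_s\le\Gamma$ for all $s\le t$. Let $\gamma_t$ be the least $\Gamma$ for which such a sequence exists. This number depends only on the market and the intervals seen so far, and
$$\gamma_1\le\dots\le\gamma_T\le\Gamma^*(\Delta)\quad\text{whenever the scenario obeys }\Delta. \tag{1}$$

Let $S(v)=\sum_{t:c_t\le v}V_t$. Call $\lambda\in[0,p]$ a *clearing price* for $d$ if $\sum_{t:c_t<\lambda}V_t\le d$ and, when $\lambda<p$, also $d\le S(\lambda)$. Then $C(d)=\lambda d-\sum_t(\lambda-c_t)^+V_t$, so
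$$\text{regret}=\sum_t\mathrm{loss}_t(\lambda)+\lambda(x_T-d)^++(p-\lambda)(d-x_T)^+, \tag{2}$$
where
$$\mathrm{loss}_t(\lambda)=(c_t-\lambda)^+a_t+(\lambda-c_t)^+(V_t-a_t).$$
All terms in (2) are nonnegative. In particular, $\sum_{s\le t}\mathrm{loss}_s(\lambda)\le R_t(d)$.

### 4.2. The Switching Lemma and Its Consequences

**Lemma 1 (Switching).** *Let $a_1,\dots,a_\tau$ be fixed, and let $a'$ be another order sequence. For $t>\tau$ one can choose $a_t$, using only $\mathcal P_t$, $a'_t$ and the past, so that $\bar R_t\le\bar R_\tau+\bar R'_t$.*

*Proof.* Let
$$D_t(d)=R_t(d)-R'_t(d)=M_t-M'_t+B_t(d-x_t)-B_t(d-x'_t).$$
Since $D_\tau\le R_\tau$, it suffices to keep $\max_{\mathcal P_t}D_t$ nonincreasing. Put $z=x'_{t-1}-x_{t-1}$.

Suppose $z\ge0$. Let $b$ minimize $\psi(a)=c_ta+B_t(u_t-x_{t-1}-a)$ over $[0,V_t]$, and order $a_t=\min\{b,a'_t+z\}$. Then $x_t\le x'_t$. By convexity, $D_t$ is nondecreasing, so its maximum over $\mathcal P_t$ is at $u_t$. Moreover,
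$$D_t(u_t)-D_{t-1}(u_t)=\big[\psi(a_t)-\psi(b)\big]-\Big[\psi(a'_t+z)-\min_{[z,z+V_t]}\psi\Big].$$
If $a_t=b$, this is at most $0$. Otherwise $a_t=a'_t+z<b$. Then $b\in[z,z+V_t]$, and the difference is again at most $0$.

If $z<0$, define $\psi$ and $b$ with $\ell_t$ in place of $u_t$, and order $a_t=\max\{b,a'_t+z\}$. Now $x_t\ge x'_t$, so the maximum of $D_t$ is at $\ell_t$. The same two cases apply. ∎

**Lemma 2 (Guessing the target).** *Let $\rho\ge1$. Suppose that for every $\Gamma\ge0$ there is a policy $\pi^\Gamma$ with $\bar R_t\le\rho\Gamma$ whenever $\gamma_t\le\Gamma$. Then $\rho_{\rm reg}\le e\rho$.*

*Proof.* Fix $\xi\in[0,1)$. Let $\Gamma_t$ be the least element of $\{0\}\cup\{e^{i+\xi}:i\in\mathbb Z\}$ that is at least $\gamma_t$. Start with $\pi^{\Gamma_1}$. Whenever the guess increases, use Lemma 1 to switch to $\pi^{\Gamma_t}$, simulated from day $1$. The regret is at most $\rho$ times the sum of the distinct guesses, hence at most $\rho\frac{e}{e-1}\Gamma_T$.

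Now average the orders of these policies over $\xi\in\{0,\frac1N,\dots,\frac{N-1}N\}$. The mean of $\Gamma_T$ is at most $\gamma_T\cdot\frac1N\sum_{i=1}^Ne^{i/N}$, and this factor tends to $e-1$. Convexity of regret and (1) finish the proof. ∎

**Theorem 1.** *Every market with $r$ runs has $\rho_{\rm reg}\le er$.*

*Proof.* On each day of run $i$, let $\pi^\Gamma$ place the largest order that keeps $\bar R_t\le i\Gamma$, or order nothing if none does. By Lemma 2, it suffices to show that such an order exists on every day $t\le n$ when $\gamma_n\le\Gamma$.

Assume this holds through the last day $\tau$ of run $i-1$, where $\tau=0$ if $i=1$. Apply Lemma 1 with a sequence that is $\Gamma$-safe through day $n$. We obtain a sequence $a^*$ that agrees with the policy through day $\tau$ and has $\bar R^*_t\le i\Gamma$ for $\tau\le t\le n$. At the start of each day $t$ of run $i$, we maintain
$$x_{t-1}\ge x^*_{t-1},\qquad M_{t-1}-c_tx_{t-1}\le M^*_{t-1}-c_tx^*_{t-1}. \tag{3}$$
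Both hold with equality on day $\tau+1$.

Consider ordering up to $y=\max\{x_{t-1},x^*_t\}$, which is within capacity by (3). Fix $d\in\mathcal P_t$ and put $\psi(x)=c_tx+B_t(d-x)-C(d)$. This order gives
$$R_t(d)=M_{t-1}-c_tx_{t-1}+\psi(y).$$

*Case 1: $\psi(y)\le\psi(x^*_t)$.* By (3), $R_t(d)\le R^*_t(d)\le i\Gamma$.

*Case 2: $\psi(y)>\psi(x^*_t)$.* Then $y=x_{t-1}>x^*_t$, and the convex function $\psi$ increases on $[y,\infty)$. Ordering nothing is therefore optimal for $d$, so $R_t(d)=R_{t-1}(d)\le i\Gamma$.

Thus this order is admissible, and the policy reaches $x_t\ge x^*_t$. Day-$t$ orders do not change $M-c_tx$. Since $x_t\ge x^*_t$, replacing $c_t$ by $c_{t+1}\ge c_t$ preserves the second inequality in (3). ∎

## 5. Constant Costs: Adaptivity Is Free

In Applications I and II of CCZ, the regret and the negative of the competitive ratio both have the form $\mathcal L(x_T,\theta)$. Here $\theta$ is the demand or the vector of utility parameters, and $\mathcal P_t$ is an interval or a box. Write $\bar V_t=\sum_{s>t}V_s$. The function $\mathcal L(\cdot,\theta)$ is convex on $[0,\bar V_0]$, and we assume it is continuous there.

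**Theorem 2.** *The policy that chooses $x_t\in[x_{t-1},x_{t-1}+V_t]$ to minimize*
$$f_t(x)=\sup_{\theta\in\mathcal P_t}\ \min_{x\le y\le x+\bar V_t}\mathcal L(y,\theta)$$
*is optimal for every schedule.*

*Proof.* A minimizer exists because $f_t$ is lower semicontinuous. Suppose some policy guarantees loss at most $\Gamma$ under $\Delta$, and fix a scenario obeying $\Delta$. By early revelation, its inventories satisfy $f_t(x^*_t)\le\Gamma$.

Let $[L(\theta),U(\theta)]=\{y\in[0,\bar V_0]:\mathcal L(y,\theta)\le\Gamma\}$. Then $f_t(x)\le\Gamma$ exactly when
$$L_t:=\sup_{\mathcal P_t}L-\bar V_t\ \le\ x\ \le\ \inf_{\mathcal P_t}U=:U_t.$$
This interval is nonempty, since it contains $x^*_t$. We have $L_1\le V_1$ and $U_1\ge0$. Nestedness gives $L_t\le L_{t-1}+V_t$ and $U_t\ge U_{t-1}$. By induction, our policy can reach $[L_t,U_t]$ on each day, and so it does. Finally, $f_T(x_T)\le\Gamma$ bounds its loss. ∎

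## 6. Rising Costs: A Constant Price

### 6.1. Robust Competitive Ratio

**Theorem 3.** *The supremum of $\rho_{\rm cr}$ over markets with rising costs is $2$, even for $T=2$ and ample capacities. Every market has $\rho_{\rm cr}\le3$.*

*Proof.* **Lower bound.** Take $p=1$, $(c_1,c_2)=(\epsilon^2,\epsilon)$, $V_1=V_2=1$ and $\mathcal P_0=[\epsilon^3,1]$. Then $\mathrm{OPT}(d)=(1-\epsilon^2)d$.

Under the schedule $(1,0)$, ordering $d$ on day $2$ gives ratio $1/(1+\epsilon)$. Under $(1,1)$, order $x=\epsilon/(1+\epsilon)$ on day $1$. The ratio is $x/d\ge x$ when $d\ge x$, and at least $1-\epsilon^2x/\epsilon^3=x$ otherwise. So $\Phi^*(1,1)\ge\epsilon/(1+\epsilon)$.

Suppose one policy retains a fraction $\kappa\in(0,1]$ of both values. Show it $\mathcal P_1=\mathcal P_0$.

- If $d=\epsilon^3$ is revealed next, we need $\epsilon^3-\epsilon^2a_1\ge\kappa(1-\epsilon)\epsilon^3$. Hence $a_1\le\epsilon(1-\kappa+\epsilon)$.
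- If instead $\mathcal P_2=\mathcal P_0$, nonnegative profit at $d=\epsilon^3$ forces $a_2\le\epsilon^2$. At $d=1$ the ratio is then at most $a_1+a_2$.

Therefore $\kappa/(1+\epsilon)\le1-\kappa+2\epsilon$, which gives $\kappa\le\frac12+O(\epsilon)$.

**Upper bounds.** Release a budget over time so that $p\ell_t$ has been released by day $t$. Earmark the money released on day $t$ for days $s\ge t$, cheapest first, breaking ties toward earlier days. Day $s$ accepts at most $c_sV_s$ in total, and leftover money is discarded. The total $b_t$ earmarked for day $t$ is known on day $t$.

Let $\mu_t=p/c_t-1>0$. The profit of any order sequence is
$$\min\Big\{\sum_t\mu_tc_ta_t,\ \ pd-M_T\Big\}. \tag{4}$$
Let $b^*_t=c_ta^*_t$ be the spending of an informed policy. Its profit is never negative, so early revelation of $\ell_t$ gives $M^*_t\le p\ell_t$. We claim that
$$\sum_t\mu_tb_t\ge\eta\sum_t\mu_tb^*_t,$$
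with $\eta=1$ for rising costs and $\eta=\frac12$ in general.

For rising costs, each day has $b_t=c_tV_t$ or $\sum_{s\le t}b_s=p\ell_t$. By induction, $\sum_{s\le t}b_s\ge M^*_t$. Since $\mu_t$ is positive and nonincreasing, summation by parts proves the claim.

In general, the days with $b_t=c_tV_t$ contribute at most $\sum_t\mu_tb_t$ to $\sum_t\mu_tb^*_t$. For any other day $t$, consider the portion $(M^*_{t-1},M^*_t]$ of the budget, in order of release. It was released by day $t$, and day $t$ never filled. It was therefore earmarked for days $s$ with $\mu_s\ge\mu_t$. These portions are disjoint, so the other days also contribute at most $\sum_t\mu_tb_t$.

Our policy orders $a_t=b_t/((1+\eta)c_t)$. The first term of (4) is at least $\frac{\eta}{1+\eta}\Phi^*(\Delta)\,\mathrm{OPT}(d)$, and the second is at least $\frac{\eta}{1+\eta}pd$. Hence $\rho_{\rm cr}\le1+1/\eta$. ∎

### 6.2. Robust Regret

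**Theorem 4.** *Over markets with rising costs and ample capacities, the supremum of $\rho_{\rm reg}$ is $2$. Over all markets with rising costs, it lies in $[88/43,\ e]$.*

The bound $e$ is Theorem 1 with $r=1$. The rest is proved in Section EC.1. The source of the loss is that an informed buyer acquires its whole hedge on the cheapest days. An uninformed buyer must allow for the demand being revealed tomorrow, so it builds the hedge gradually, at higher prices.

## 7. Fluctuating Costs: A Logarithmic Price

### 7.1. The Lower Bound

**Theorem 5.** *Let $k\ge1$ be an integer and let $\epsilon\in(0,1]$. There is a market with integer costs, $p=2^{k+1}$, $k+1$ runs and $T<3\cdot2^k$, together with a schedule $\bar\Delta$ and a family of nonincreasing schedules, such that:*

*(a) every $\Delta$ in the family satisfies $\bar\Delta\le\Delta\le(1+\epsilon)\bar\Delta$;*

*(b) every policy has regret at least $k/4$ on a scenario obeying some schedule in the family;*

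*(c) every $\Delta$ in the family has $\Gamma^*(\Delta)\le1$.*

*In particular, $\rho_{\rm reg}\ge k/4$.*

The idea is that a small offer at cost $v$ poses a dilemma only if the interval is wide enough to cover almost all demands with clearing price $v$. We arrange the offers in a binary tree. Each schedule then permits dilemmas only along one root-to-leaf path.

**The market.** View $\{1,\dots,p-1\}$ as a complete binary search tree. Let $h_v$ be the largest power of two dividing $v$. The root is $2^k$, an even node $v$ has children $v\pm h_v/2$, and the odd nodes are the leaves, at depth $k$.

Each internal node $v$ has a *probe day* with cost $v$ and capacity $q_v=1/h_v\le\frac12$. Put $q_v=0$ for leaves. Every node $v$ has a *bulk day* with cost $v$ and capacity $Z_v-q_v$, where $Z_v$ is chosen below.

The probe days come first, ordered by depth and then by increasing cost. The bulk days follow in order of increasing cost. This gives $k+1$ runs and $T=3\cdot2^k-2$.

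Let $I_v=[S(v-1),S(v)]$, an interval of length $Z_v$ on which $v$ is a clearing price. Let $J_v$ be the union of these intervals over the subtree of $v$. Set $\mathcal P_0=J_{2^k}$.

We choose the $Z_v$ from the bottom up. Leaves have $Z_v=1$. For depth $j<k$, let
$$m_j=1+2\max\{|J_{v}|:v\text{ has depth }j+1\},\qquad W_j=(2^j+1)m_j/\epsilon.$$
For $1\le i\le2^j$, give the $i$-th largest node of depth $j$ the value $Z_v=W_j+im_j$. For nodes $v<v'$ of depth $j$, we obtain
$$|J_{v'}|\le Z_v-1, \tag{5}$$
because every node $v$ of depth $j$ satisfies
$$W_j+1\le Z_v\le|J_v|\le Z_v+m_j-1\le(1+\epsilon)W_j. \tag{6}$$
Also, $W_j\ge m_j\ge|J_v|$ for every node $v$ deeper than $j$. In particular, $W_j$ decreases with $j$.

**The schedules.** Let $\lambda$ be a leaf, with root-to-leaf path $v_0,\dots,v_k=\lambda$. On the probe day of a node $v$ of depth $j$, set
$$\Delta^\lambda_t=\begin{cases}|J_{v_j}|,&v\le v_j,\\ W_j,&v>v_j,\end{cases}\qquad\qquad\bar\Delta_t=W_j.$$
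Both schedules are $0$ on bulk days. Each $\Delta^\lambda$ is nonincreasing, and (6) gives part (a).

*Proof of part (b).* For each leaf $\lambda$, define a scenario obeying $\Delta^\lambda$ as follows.

- At depth $j$, show $J_{v_j}$ up to and including the probe day of $v_j$.
- On the remaining probe days of that depth, show an interval of length $W_j$ that contains $J_{v_{j+1}}$ and lies in $J_{v_j}$. Choose it as a function of $v_{j+1}$ alone.
- On bulk days, reveal $d$, the midpoint of $I_\lambda$.

Draw $\lambda$ uniformly. The history through the probe day $t$ of $v_j$ is determined by $v_j$, and hence so is $a_t$. Given $v_j$, the difference $\lambda-v_j$ is uniform on the odd integers in $(-h_{v_j},h_{v_j})$. Its positive and negative parts each have mean $h_{v_j}/4$. Therefore
$$\mathbb E[\mathrm{loss}_t(\lambda)\mid v_j]=\frac{h_{v_j}}4\,a_t+\frac{h_{v_j}}4\,(q_{v_j}-a_t)=\frac14.$$
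Summing over $j=0,\dots,k-1$ in (2) gives expected regret at least $k/4$. ∎

*Proof of part (c).* Fix $\lambda$. We must handle every scenario obeying $\Delta^\lambda$, including those whose demand is far from $I_\lambda$. On the probe day $t$ of $v$, use the following rule.

1. If $\ell_t\ge S(v-1)+q_v$, order $q_v$.
2. Otherwise, if $u_t\le S(v)-q_v$, order nothing.
3. Otherwise call the day *ambiguous*. Order $q_v$ if $\lambda>v$, and nothing if $\lambda<v$.

On bulk days the demand is known, and we complete the plan optimally.

A *mistake* at $v$ is ordering when $d<S(v-1)+q_v$, or declining when $d>S(v)-q_v$. Mistakes occur only on ambiguous days. Such a day has width greater than $Z_v-2q_v\ge Z_v-1$. By (5) and (6), it must be the probe day of a path node $v_j$.

*Step 1: probe decisions without mistakes extend to a hindsight-optimal plan.* Let $d\in I_v$. All probes cheaper than $v$ were taken, and all dearer probes were declined. Fill the bulk days cheaper than $v$. Whatever was decided at $v$, the absence of a mistake puts the remaining demand in $[0,Z_v-q_v]$. Order this amount on the bulk day of $v$.

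*Step 2: there is at most one mistake.* Suppose a mistake occurs at $v=v_j$. Every later interval contains $d$ and has width at most $W_j\le Z_v-1$.

If we ordered, then $d<S(v-1)+q_v$, so every later interval has $u_t<S(v)$. Since $\lambda>v$, each later path node $v'$ exceeds $v$. Thus $u_t<S(v')-q_{v'}$, and its day is not ambiguous.

If we declined, every later interval has $\ell_t>S(v-1)$. Each later path node $v'$ is below $v$, so $\ell_t>S(v'-1)+q_{v'}$. Again its day is not ambiguous.

*Step 3: a single mistake costs at most $1$.* Let it occur at $v=v_j$. That day is ambiguous and has width at most $Z_v+m_j-1$, so
$$S(v-1)-m_j<d<S(v)+m_j. \tag{7}$$
Reversing the decision at $v$ leaves no mistakes. Take the optimal plan that Step 1 then provides.

Let $v^\pm=v\pm h_v$. Each of these is $0$, $p$, or a node shallower than $v$. In the last case its bulk capacity is at least $W_j+\frac12\ge m_j+q_v$.

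Suppose we ordered by mistake. If $v^-=0$, add $q_v$ units to the plan on the probe day. Otherwise, (7) shows that the plan leaves fewer than $m_j$ units unused at cost $v^-$. We can therefore move $q_v$ units from the bulk day of $v^-$ to the probe day.

Suppose we declined by mistake. If $v^+=p$, leave the $q_v$ probe units unmet. Otherwise, (7) shows that the plan orders fewer than $m_j$ units at cost $v^+$. We can therefore move $q_v$ units from the probe day to the bulk day of $v^+$.

In each case we obtain a completion of our actual probe decisions with regret $h_vq_v=1$. ∎

### 7.2. The Matching Upper Bound

Theorem 1 matches Theorem 5 in the number of runs. The next theorem matches it in the price range, for any horizon and any capacities. Its proof is deferred to Section EC.2.

**Theorem 6.** *If $p$ and all costs are integers, then $\rho_{\rm reg}=O(\log p)$.*

**Corollary 1.** *Let $r\ge2$ and $P\ge4$. Over markets with at most $r$ runs, integer costs and integer $p\le P$, the supremum of $\rho_{\rm reg}$ is $\Theta(\min\{r,\log P\})$.*

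*Proof.* Combine Theorems 1 and 6 with Theorem 5 for $k=\min\{r,\lfloor\log_2P\rfloor\}-1$. ∎

## 8. Conclusion and Future Directions

The known-schedule assumption can be removed from the first two applications of CCZ at no loss, and from the third only at a constant-factor loss. When costs fluctuate, competitive-ratio guarantees survive up to a constant, while regret guarantees do not.

We have not determined the exact regret constant for rising costs with capacity limits, or the exact competitive-ratio constant for arbitrary costs. For unrestricted real prices, our bounds on $\rho_{\rm reg}$ in terms of the horizon alone are $\Omega(\log T)$ and $O(T)$. Closing this gap would be of particular interest.

## References

Aggarwal G, Goel G, Karande C, Mehta A (2011) Online vertex-weighted bipartite matching and single-bid budgeted allocations. *SODA*.

An L, Li AA, Moseley B, Ravi R (2023) The nonstationary newsvendor with (and without) predictions. arXiv:2305.07993.

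An L, Li AA, Moseley B, Visotsky G (2024) Best of many in both worlds: Online resource allocation with predictions under unknown arrival model. arXiv:2402.13530.

Azar Y, Naor J, Rom R (1995) The competitiveness of on-line assignments. *Journal of Algorithms* 18(2).

Carmon Y, Hinder O (2024) The price of adaptivity in stochastic convex optimization. *COLT*.

Chen X, Chen Y, Zhou Y (2025) A minimax-MDP framework with future-imposed conditions for learning-augmented problems. arXiv:2505.00973.

Chrobak M, Kenyon C, Noga J, Young NE (2008) Incremental medians via online bidding. *Algorithmica* 50(4).

El-Yaniv R, Fiat A, Karp RM, Turpin G (2001) Optimal search and one-way trading online algorithms. *Algorithmica* 30(1).

Feng Y, Manshadi V, Niazadeh R, Neyshabouri S (2025) Robust dynamic staffing with predictions. arXiv:2510.16663.

Kurtz J, Van Parys BPG (2026) Globalized adversarial regret optimization: Robust decisions with uncalibrated predictions. arXiv:2603.25948.

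Lepskii OV (1991) On a problem of adaptive estimation in Gaussian white noise. *Theory of Probability and Its Applications* 35(3).

Levi R, Roundy RO, Shmoys DB, Truong VA (2008) Approximation algorithms for capacitated stochastic inventory control models. *Operations Research* 56(5).

Lin M, Wierman A, Andrew LLH, Thereska E (2013) Dynamic right-sizing for power-proportional data centers. *IEEE/ACM Transactions on Networking* 21(5).

Littlestone N (1988) Learning quickly when irrelevant attributes abound: A new linear-threshold algorithm. *Machine Learning* 2(4).

# Electronic Companion

## EC.1. Proof of Theorem 4

Let $\phi_t=1/c_t$, $\phi_{T+1}=1/p$ and $\delta_t=\phi_t-\phi_{t+1}\ge0$. Summation by parts gives $x_T=\sum_t\delta_tM_t+M_T/p$. Hence, for any $K$,
$$\mathrm{cost}\le K\iff M_T\le K\ \text{ and }\ d\le\sum_t\delta_tM_t+K/p. \tag{8}$$

**Upper bound for ample capacities.** Scale prices so that $c_1=1$. Then $C(d)=d$ on $\mathcal P_0$, and $\sum_t\delta_t+1/p=1$. Given a scenario obeying $\Delta$, put
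$$w_t=u_t-\ell_t,\qquad G_t=\sum_{s\le t}\delta_sw_s.$$
The scenario with intervals $[u_0-w_t,u_0]$ and demand $u_0$ also obeys $\Delta$. On it, an informed policy has $M^*_t\le u_0-w_t+\Gamma^*(\Delta)$ by Observation 1. Applying (8) with $K=u_0+\Gamma^*(\Delta)$ gives $\Gamma^*(\Delta)\ge G_T$.

Our policy spends $M_t=\ell_t+2G_t$ by day $t$, which is nondecreasing in $t$. Take $K=d+2G_T\ge M_T$. Since $\ell_t\ge d-w_t$,
$$\sum_t\delta_tM_t+K/p\ \ge\ d+\sum_s(2\phi_s-1)\delta_sw_s.$$
The $w_s$ are nonnegative and nonincreasing, and their coefficients have partial sums
$$\sum_{s\le t}(2\phi_s-1)\delta_s\ge(1-\phi_{t+1}^2)-(1-\phi_{t+1})\ge0.$$
So the sum is nonnegative, and (8) bounds the regret by $2G_T$. Finally, stop ordering once the inventory reaches $u_0$. This respects the capacities and cannot increase the cost.

**Lower bounds.** Let $A\in\{1,\frac65\}$ and let $T=N$ be large. Set $c_1=1/A$ and $V_1=A/2$. For $2\le t\le N+1$, set $\phi_t=1-(t-2)/N$, so that $p=N$. Let $V_t=2$ for $t\ge2$, and let $\mathcal P_0=[0,u_0]$ with $u_0=(A+1)/2$. On $\mathcal P_0$, the function $C$ has slope $1/A$ up to $A/2$ and slope $1$ afterwards. Thus $C(u_0)=1$.

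For $\tau\in[N]$, consider the schedule equal to $u_0$ through day $\tau$ and $0$ afterwards. Put $y_\tau=u_0-\phi_{\tau+1}$. A policy can buy the $y_\tau$ cheapest units by day $\min\{\tau,2\}$. It can cover any further demand at unit cost $1/\phi_{\tau+1}$, by a shortage if $\tau=N$.

For $d\le y_\tau$, its regret is at most $C(y_\tau)$. For $d\ge y_\tau$, the regret is nondecreasing and equals $C(y_\tau)$ at $u_0$. This schedule therefore has $\Gamma^*\le C(y_\tau)$.

Take a policy that satisfies Definition 2 with factor $\rho$, and show it $\mathcal P_0$ every day. Early revelation of $d=0$ gives $M_\tau\le\rho C(y_\tau)$ for every $\tau$. Its cost at $d=u_0$ is at most $1+\rho$. By (8),
$$u_0\le\rho\sum_\tau\delta_\tau C(y_\tau)+\frac{1+\rho}N.$$
As $N\to\infty$, the sum tends to
$$(A-1)\,C(u_0-1)+\int_{u_0-1}^{u_0}C(y)\,dy.$$

For $A=1$, this limit is $\frac12$ and $u_0=1$, giving the lower bound $2$. Here $V_1$ may be raised to $2$ without changing the argument, which makes capacities ample.

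For $A=\frac65$, the limit is $\frac1{60}+\frac{25}{48}=\frac{43}{80}$ and $u_0=\frac{11}{10}$, giving $\frac{88}{43}$. ∎

## EC.2. Proof of Theorem 6

For each $\Gamma\ge0$, we construct a policy with regret $O(\Gamma\log p)$ on every scenario with $\gamma_T\le\Gamma$. This suffices for Lemma 2. Indeed, if $\gamma_t\le\Gamma$ and $d\in\mathcal P_t$ is revealed next, the best completion of a safe sequence stays safe. Thus $\gamma_T\le\Gamma$ on that scenario, and $R_t(d)\le R_T(d)$.

Fix a scenario and a sequence $a^*$ that is $\Gamma$-safe through day $T$.

### EC.2.1. The Corridor and the Policy

Split $S(v)$ into past and future capacity:
$$H_t(v)=\sum_{s\le t:\,c_s\le v}V_s,\qquad F_t(v)=S(v)-H_t(v).$$
A *block* is a set $Q=\{\alpha,\dots,\beta\}\subseteq\{0,\dots,p-1\}$ whose size is a power of two that divides $\alpha$. Define
$$L^Q_t=\min\{H_t(\alpha),\,u_t-F_t(\beta)\}-\frac{\Gamma}{|Q|},\qquad U^Q_t=\max\{H_t(\beta),\,\ell_t-F_t(\alpha)\}+\frac{\Gamma}{|Q|}.$$
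Let $L_t=\max_QL^Q_t$ and $U_t=\min_QU^Q_t$. We have $L_0\le0\le U_0$, and nestedness gives
$$L^Q_t\le L^Q_{t-1}+V_t\mathbf 1\{c_t\le\beta\},\qquad U^Q_t\ge U^Q_{t-1}+V_t\mathbf 1\{c_t\le\alpha\}. \tag{9}$$

**Claim 1.** *For every $t$, we have $L_t\le x^*_t\le U_t$.*

*Proof.* Suppose $z=\min\{H_t(\alpha),u_t-F_t(\beta)\}-x^*_t>0$. At least $z$ units of past capacity with cost at most $\alpha$ are unused. Any completion for demand $u_t$ covers at least $z$ units at cost at least $\beta+1$, counting shortages at cost $p$. Exchanging these units saves at least $z|Q|$. Hence $z|Q|\le R^*_t(u_t)\le\Gamma$.

Suppose $z=x^*_t-\max\{H_t(\beta),\ell_t-F_t(\alpha)\}>0$. At least $z$ units were bought at cost at least $\beta+1$. In any completion for demand $\ell_t$, the surplus and the unused future capacity of cost at most $\alpha$ total at least $z$. Cancel the $z$ expensive units and replace them from that capacity as needed. This shows $z|Q|\le R^*_t(\ell_t)\le\Gamma$. ∎

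Let $\lambda(y)$ be the least $v\in\{0,\dots,p-1\}$ with $S(v)\ge y$, or $p$ if there is none. It is a clearing price for $y$ and is nondecreasing in $y$. Put
$$g_t=\lambda(u_t)-\lambda(\ell_t),\qquad \nu_t=\frac{\lambda(\ell_t)+\lambda(u_t)}2,\qquad \hat a_t=V_t\mathbf 1\{c_t\le\nu_t\}.$$
The spread $g_t$ is nonincreasing.

**The policy** takes $x_t$ to be the projection of $x_{t-1}+\hat a_t$ onto $[L_t,U_t]$. By (9) and induction, $L_t\le x_{t-1}+V_t$ and $U_t\ge x_{t-1}$, so the order is feasible. On scenarios where the corridor becomes empty, the policy stops ordering.

### EC.2.2. Days with a Wide Price Spread

**Claim 2.** *For every $h>0$, we have $\sum_{t:g_t\ge h}|a_t-a^*_t|\le48\Gamma/h$.*

*Proof.* For $i\ge0$, group the days with $(4/3)^ih\le g_t<(4/3)^{i+1}h$. Let $\sigma$ be the last day of a nonempty group. For every $t$ in the group, both $\lambda(u_\sigma)-\nu_t$ and $\nu_t-\lambda(\ell_\sigma)$ are at least $g_\sigma-g_t/2\ge g_\sigma/3$. Hence
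$$\frac{g_\sigma}3\,|\hat a_t-a^*_t|\le\mathrm{loss}^*_t(\lambda(u_\sigma))+\mathrm{loss}^*_t(\lambda(\ell_\sigma)).$$
Over the group, the right side sums to at most $R^*_\sigma(u_\sigma)+R^*_\sigma(\ell_\sigma)\le2\Gamma$. Summing over the groups gives
$$\sum_{t:g_t\ge h}|\hat a_t-a^*_t|\le\sum_{i\ge0}6(3/4)^i\,\Gamma/h=24\Gamma/h.$$

Since we project onto an interval containing $x^*_t$,
$$|x_t-x^*_t|+|a_t-\hat a_t|=|x_{t-1}+\hat a_t-x^*_t|\le|x_{t-1}-x^*_{t-1}|+|\hat a_t-a^*_t|.$$
The days with $g_t\ge h$ form an initial segment. Telescoping over it gives $\sum|a_t-\hat a_t|\le24\Gamma/h$. The triangle inequality finishes the proof. ∎

### EC.2.3. Days with a Narrow Price Spread

From now on, write $\lambda=\lambda(d)$.

**Claim 3.** *Let $h$ be a power of two and $i$ an integer. Consider only days with $g_t<h$.*

*(a) If $ih\ge\lambda+2h-1$, the total ordered at costs in $[ih,(i+1)h)$ is at most $\Gamma/h$.*

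*(b) If $(i+1)h\le\lambda-2h+1$, the total capacity left unused at costs in $(ih,(i+1)h]$ is at most $\Gamma/h$.*

*Proof.* (a) Let $t$ be the first such day with $a_t>0$. We have $\lambda(u_t)\le\lambda+h-1\le(i-1)h$, so $\hat a_t=0$. Thus $x_t=L^Q_t$ for some block $Q=\{\alpha,\dots,\beta\}$. As $L^Q_t>x_{t-1}\ge L^Q_{t-1}$, inequality (9) forces $\beta\ge c_t\ge ih$.

Now use the block $Q'=\{(i-1)h,\dots,ih-1\}$. Since $S((i-1)h)\ge u_t$, the second term attains the minimum in $L^{Q'}_t$. By (9),
$$x_{t-1}\ge L^{Q'}_{t-1}\ge L^{Q'}_t=u_t-F_t(ih-1)-\Gamma/h.$$
Combining this with $x_t\le u_t-F_t(\beta)-\Gamma/|Q|$ gives
$$a_t+F_t(\beta)-F_t(ih-1)\le\Gamma/h-\Gamma/|Q|.$$
The left side is positive, so $|Q|>h$. Then $h$ divides $\beta+1$, and so $\beta\ge(i+1)h-1$. The left side therefore includes $a_t$ and all later capacity at costs in $[ih,(i+1)h)$.

(b) Let $t$ be the first such day with $a_t<V_t$. Now $\lambda(\ell_t)\ge\lambda-h+1\ge(i+2)h$, so $\hat a_t=V_t$. Thus $x_t=U^Q_t$ for some block $Q=\{\alpha,\dots,\beta\}$, and (9) forces $\alpha<c_t\le(i+1)h$.

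Use the block $Q'=\{(i+1)h,\dots,(i+2)h-1\}$. Since $S((i+2)h-1)<\ell_t$, inequality (9) gives
$$x_{t-1}+V_t\le U^{Q'}_t=\ell_t-F_t((i+1)h)+\Gamma/h.$$
Combining this with $x_t\ge\ell_t-F_t(\alpha)+\Gamma/|Q|$ gives
$$V_t-a_t+F_t((i+1)h)-F_t(\alpha)\le\Gamma/h-\Gamma/|Q|.$$
Again $|Q|>h$, so $h$ divides $\alpha$ and $\alpha\le ih$. The left side includes $V_t-a_t$ and all later capacity at costs in $(ih,(i+1)h]$. ∎

### EC.2.4. Summing the Regret

We bound the terms of (2). Assign each integer cost $c\ne\lambda$ the *scale* $h$, the unique power of two with
$$3h-2\le|c-\lambda|<6h-2.$$
At most $1+\log_2p$ scales occur.

Consider the costs of scale $h$ above $\lambda$. They meet at most four intervals $[ih,(i+1)h)$, each with $ih\ge\lambda+2h-1$. By Claim 3(a), the policy orders at most $4\Gamma/h$ at these costs on days with $g_t<h$.

The sequence $a^*$ orders at most $\Gamma/h$ at these costs, since each unit contributes at least $h$ to its regret. By Claim 2, the policy therefore orders at most $49\Gamma/h$ at these costs on days with $g_t\ge h$.

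These costs contribute at most $6h\cdot53\Gamma/h=318\Gamma$ to (2). The same count, applied to unused capacity with Claim 3(b), bounds the contribution of scale $h$ below $\lambda$ by $318\Gamma$.

It remains to bound the two terminal terms. Any $n$ consecutive integers in $\{0,\dots,p-1\}$ contain a block of size at least $n/4$.

- If $\lambda<p$, take such a block $Q\subseteq\{\lambda,\dots,p-1\}$. Then $x_T\ge L^Q_T\ge d-4\Gamma/(p-\lambda)$.
- If $\lambda>0$, take such a block $Q\subseteq\{0,\dots,\lambda-1\}$. Then $x_T\le U^Q_T\le d+4\Gamma/\lambda$.

The regret is thus at most $\big(636(1+\log_2p)+8\big)\Gamma$. Lemma 2 completes the proof. ∎
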